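# Timely Status Updating Through a Chain of Intermittent Nodes, With and Without an Energy Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study status updating through a chain of $n$ batteryless nodes, each of which spends a recharge either on sensing its input or on transmitting its stored packet. Recharges are independent Poisson processes of common rate $\lambda$, and operations take negligible time. If one recharge could pay for both operations, the average age of information (AoI) would be $2n/\lambda$. We determine the penalty for having to choose. For a central scheduler that knows all energy arrivals in advance, the minimum penalty is $n^{-1+o(1)}/\lambda$, so it vanishes as the chain grows. Without a forecast it diverges: the minimum is $(c_*+o(1))\ln n/\lambda$, with $c_*=3\sqrt3/(4\pi(3-\sqrt2))\approx0.2608$. This constant is attained by a local threshold rule, provided each node can see the time stamp waiting at its input.

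## I. Introduction

This paper asks whether the cost of intermittent operation accumulates when an update crosses many intermittent nodes. In Ozel's model [1], a batteryless node performs one operation per recharge. It must either send the packet it holds or replace it with a newer one. For one node, [1] shows that a threshold on the packet's age minimizes average peak AoI, and [2] extends this to erasure channels. In a chain, the same dilemma arises at every hop.

Known formulas for AoI in line networks are sums of per-hop terms. This holds for preemptive exponential servers [3], for caches refreshed by independent renewal processes [4], and for stationary link activation policies under interference [5]. Preemptive last-generated first-served scheduling is optimal for exponential links [6], where receiving does not compete with forwarding. The closest energy harvesting work is [7], which solves offline and online problems for two hops with infinite batteries. To our knowledge, the sense-or-transmit choice has not been optimized along a chain.

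We connect $n$ nodes of [1] in series, with independent unit-rate Poisson recharges and negligible operation times. A packet needs two recharges per node, so the average AoI is at least $2n$. Copying the rules of [1] at each node adds at least $n/4$ (Remark 1). We prove that the least possible addition is:

- $n^{-1+o(1)}$ with a perfect forecast of all arrivals (Theorem 1);
- $(c_*+o(1))\ln n$ for causal policies, even centralized ones (Theorem 2).

Thus, with a forecast, a long enough chain pays less *in total* than a short one. The logarithm is entirely the price of not knowing the future.

Our benchmark $2n$ uses the backward tracing of time stamps found in [4]. We also borrow from the theory of coalescing random walks, in particular the reduction of three walkers to a wedge [8]. Collisions of a tagged coalescing walker are studied in [9].

## II. System Model

Energy arrives at nodes $1,\dots,n$ as independent Poisson processes. We set $\lambda=1$; for other rates, divide all ages by $\lambda$. Each node has a buffer and an output register, both nonvolatile. The output of node $j$ is the input of node $j+1$, and the output of node $n$ is the receiver.

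Let $w_{2j-1}(t)$ and $w_{2j}(t)$ be the time stamps in the buffer and output of node $j$, initially zero, and let $w_0(t)=t$. At each arrival, node $j$ instantly performs one operation:

- **sensing**, $w_{2j-1}\leftarrow w_{2j-2}$;
- **transmission**, $w_{2j}\leftarrow w_{2j-1}$.

For $n=1$ this is the model of [1] with zero sensing and transmission times. The AoI and its average are

$$\Delta(t)=t-w_{2n}(t),\qquad \bar\Delta=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E[\Delta(t)]\,dt .$$

Let $\Delta_n^{\rm f}$ be the infimum of $\bar\Delta$ over schedules that know all arrival times. Let $\Delta_n^{\rm c}$ be the infimum over causal policies, which may use the past of all nodes and randomization.

We attach a *marker* to each instant $s>0$. Its position at time $t\ge s$ is $X_t(s)=\max\{x:w_x(t)\ge s\}$, and it *exits* on reaching $2n$. Then

$$\Delta(t)=\mathrm{Leb}\{s\in(0,t]:X_t(s)<2n\}. \tag{1}$$

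Markers keep their order, and two markers that *merge* at one position stay together. The markers at position $x<2n$ form a *cluster* $(w_{x+1},w_x]$, whose length is its *mass*. Positions $2j-1$ and $2j-2$ belong to node $j$ and carry the masses

$$a=w_{2j-1}-w_{2j},\qquad b=w_{2j-2}-w_{2j-1}.$$

Sensing advances mass $b$ by one position and *stalls* mass $a$. Transmission does the opposite. An arrival that finds $a,b>0$ is a *conflict*.

In the *relaxed system*, every arrival advances both clusters. We call its paths *greedy* and its AoI $\Delta^*(t)$. Under any schedule, a marker cannot overtake a greedy path, so $\Delta\ge\Delta^*$.

In the relaxed system, tracing $w_x(t)$ backward gives a path that steps from $x$ to $x-1$ at each arrival to node $\lceil x/2\rceil$. It reaches $0$ at time $w_x(t)$. (Extend the arrivals to negative times and truncate stamps at zero.) After the reflection $x\mapsto2n-x$, backward paths have the joint law of greedy paths. In particular, $t-w_x(t)$ is an Erlang$(x)$ variable truncated at $t$, and $\mathbb E[\Delta^*(t)]\to2n$.

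**Lemma 1.** *Let $\ell\to\infty$ along a sequence of systems. In each, three ordered adapted paths start at a stopping time, with front gap $\alpha\ell+o_P(\ell)$ and rear gap $\beta\ell+o_P(\ell)$, where $\alpha,\beta\ge0$. Let $\tau$ be the time until two merge. Suppose that for each fixed $U$, up to time $\min(\tau,U\ell^2)$:*

- *with probability tending to one, no path exits;*
- *each path advances at every arrival to its node, apart from $o(\ell)$ expected unit deviations;*
- *the expected time during which two paths share a node is $o(\ell)$.*

*Then the displacements minus elapsed time, scaled by $\ell$ in space and $\ell^2$ in time, converge in law up to $\tau$ to independent Brownian motions. Jointly, $\tau/\ell^2$ converges to the first time a limiting gap vanishes. The same holds for two paths.*

**Proof:** For each path, count the arrivals to its node while the three are at different nodes. At all other times, count the points of its own auxiliary unit Poisson process. These counting processes have unit intensity and no common jumps, so they are independent Poisson processes by Watanabe's theorem [10]. They differ from the displacements by $o_P(\ell)$, and Donsker's theorem applies.

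The true gaps are nonnegative and one vanishes at $\tau$. A Brownian gap becomes negative immediately after it first vanishes. This identifies the limit of $\tau/\ell^2$. ∎

Since the sequence is arbitrary, the resulting estimates are uniform over compact sets of $(\alpha,\beta)$.

A linear map turns the limiting gaps into planar Brownian motion in a wedge of angle $\pi/3$. Call their sum the *spread*, and call them *balanced* if their ratio is in $[1/2,2]$. The map $z\mapsto z^3$ gives two standard facts.

**(W1)** If $\alpha,\beta>0$, the motion avoids the apex. The rear gap vanishes first with probability $\Theta(\alpha/(\alpha+\beta))$, where

$$\Theta(\xi)=\frac3\pi\arctan\frac{\sqrt3\,\xi}{2-\xi},\qquad \Theta'(\xi)=\frac{3\sqrt3}{2\pi(1-\xi+\xi^2)}.$$

**(W2)** The spread grows by a factor $R\ge2$ before a gap vanishes with probability at most $CR^{-3}$. From a balanced start, it does so and ends with gap ratio in $(1/2,2)$ with probability at least $cR^{-3}$. Here $c,C>0$ are absolute constants.

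## III. Average AoI Minimization With a Forecast

Consider an arrival at node $j$, and put $m=n+1-j$. Let $P_0,P_1,P_2$ be the greedy paths that leave positions $2j-2,2j-1,2j$ just after it. The relaxed system puts mass $a$ on $P_2$ and mass $b$ on $P_1$. A real node must either put $a$ on $P_1$ or leave $b$ on $P_0$. If two of these paths later merge, one of the choices is harmless. We therefore estimate the chance that all three stay apart.

**Lemma 2.** *Fix $\eta>0$.*

*(a) The paths stay distinct until $P_2$ exits with probability at most $C_\eta m^{-3/2+\eta}$. This also holds, conditionally on the past, if $P_0$ is moved back one position at a stopping time.*

*(b) If $m\ge n/3$ and $n$ is large, the following has probability at least $c_\eta n^{-3/2-\eta}$. The paths $P_1,P_2$ never share a node, and all three paths exit within time $3n$, at instants at least $\sqrt n$ apart.*

**Proof:** Append nodes beyond $n$, so that the paths continue forever. Two greedy paths that share an arrival at node $i$ merge if node $i$ has another arrival before node $i+1$. This has probability $1/2$. Their expected time at a common node before merging is thus at most $2$, and Lemma 1 applies.

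(a) Fix a large integer $R$. By (W2), from any sufficiently large spread, the probability of multiplying it by $R$ before a merge is at most $2CR^{-3}\le R^{-3+\eta}$. Iterating, the spread reaches $u$ before a merge with probability $O(u^{-3+\eta})$.

From a spread at most $u$, a merge occurs within time $u^2$ with probability bounded below. Take $u=m^{1/2-\eta}$. Surviving for time $m-1$ with spread below $u$ then has superpolynomially small probability. So does an exit by time $m-1$, since $P_2$ needs $2m-2$ steps. Renaming $\eta$ proves (a).

(b) Again fix a large $R$. A prescribed finite sequence of arrivals leads to a balanced state of large fixed spread, without a merge and without $P_1,P_2$ sharing a node.

By (W2) there is a constant $U_R$ with the following property. From a balanced state of large spread $u$, the paths reach a balanced state of spread $Ru$ within time $U_Ru^2$, with both gaps staying at least $2$, with probability at least $R^{-3-\eta}$. Iterate as long as the total time allowance is at most $m/2$. We reach a spread of order $\sqrt n$ with probability at least $c_Rn^{-(3+\eta)/2}$. The event that $P_2$ has made more than $m$ steps by then is exponentially unlikely.

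Finally, apply Lemma 1 with $\ell=\sqrt n$. With probability bounded below, the paths follow prescribed narrow, disjoint tubes whose separation widens to $3\sqrt n$ before the exit. The conclusions of (b) then hold. ∎

**Theorem 1.** *For every $\eta>0$ and all sufficiently large $n$,*

$$n^{-1-\eta}\le\Delta_n^{\rm f}-2n\le n^{-1+\eta}.$$

**Proof:** *The schedule.* Each arrival at node 1 starts a greedy route. We place that route at position $0$ just after the preceding arrival at node 1, or at time zero for the first route.

Let $e_1<e_2<\cdots$ be the distinct exit times. Let $z_k$ be the last start that exits at $e_k$, with $z_0=0$, and let $\gamma_k$ be its route. Let $\nu_k$ be the route started by the next arrival at node 1 after $z_k$. The routes $\gamma_k$ never merge before exiting. The route $\nu_k$ exits at $e_{k+1}$, and $\gamma_{k+1}$ is never ahead of it.

We route the packets $z_k$ in order.

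- If $k=1$ or packet $k-1$ was dropped, packet $k$ follows $\gamma_k$.
- Otherwise it follows $\gamma_k$, but while on that route it skips any arrival shared by $\gamma_k$ and $\gamma_{k-1}$. It then makes a *detour*, moving greedily until it rejoins $\gamma_k$ or exits.
- If during a detour it is ever at most one position ahead of $\nu_k$, packet $k$ is dropped altogether.

Until it exits, a kept packet $k$ lies strictly ahead of $\gamma_{k+1}$ and not ahead of $\gamma_k$. On a detour it is at least two positions ahead of $\gamma_{k+1}$. Hence two kept packets can be at one node only if they are consecutive and both on their greedy routes. In that case the later one skips the arrival.

The kept packets therefore use disjoint arrivals. Give each used arrival its required operation, and sense at all others. Stamps never decrease, so the additional operations do no harm.

*Upper bound.* Let $e_k+\delta_k$ be the exit time of packet $k$ if it is kept, and $e_{k+1}$ if it is dropped. In the latter case packet $k+1$ exits exactly at $e_{k+1}$. In both cases $e_k+\delta_k\le e_{k+1}$, so

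$$\int_0^H(\Delta-\Delta^*)\,dt\le\sum_{k:\,e_k\le H}(z_k-z_{k-1})\,\delta_k. \tag{2}$$

Consider an arrival at node $j$ at time $t$, with masses $a,b$ taken in the relaxed system. Let $\nu$ be the route started by the first arrival at node 1 after time $w_{2j-2}(t-)$. Its position at time $t$ is known at time $t$.

Let $Y$ follow $P_0$ until it is at most one position ahead of $\nu$, and follow $\nu$ afterward. Let $\delta$ be the exit time of $Y$ minus that of $P_1$. Let $\mathcal B$ be the event that $a,b>0$ and that $Y,P_1,P_2$ stay distinct until $P_2$ exits.

If $\delta_k>0$, some detour of packet $k$ fails to rejoin. At the arrival where that detour begins, $P_2=\gamma_{k-1}$, $P_1=\gamma_k$ and $\nu=\nu_k$. Hence $\mathcal B$ occurs, $b=z_k-z_{k-1}$ and $\delta=\delta_k$. So (2) is at most the sum of $b\delta\mathbf 1_{\mathcal B}$ over all arrivals up to $H$.

The event $a,b>0$ requires three adjacent backward paths to stay distinct until one reaches the source. Given an arrival at $t$, the earlier and later arrivals are independent. Applying Lemma 2(a) in both time directions gives

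$$\Pr(\mathcal B)\le C_\eta(jm)^{-3/2+\eta}.$$

The mass $b$ is at most the difference of Erlang variables of orders $2j-1$ and $2j-2$. Likewise, $\delta$ is at most the difference of Erlang variables of orders $2m+1$ and $2m-1$. Thus $\|b\|_r\le C_r\sqrt j$ and $\|\delta\|_r\le C_r\sqrt m$ for every $r$. Hölder's inequality with large $r$ yields

$$\Delta_n^{\rm f}-2n\le C_\eta\sum_{j=1}^n\big(j(n+1-j)\big)^{-1+2\eta}=O(n^{-1+4\eta}).$$

*Lower bound.* Call an arrival at node $j\in[n/3,2n/3]$ and time $t\in[3n,H-3n]$ *critical* if the event of Lemma 2(b) holds both forward and backward. Critical arrivals have rate at least $c_\eta n^{-2-2\eta}$. At each of them, the relaxed masses satisfy $a,b\ge\sqrt n$.

Take any schedule. If it senses at this arrival, the markers of the relaxed cluster of mass $a$ exit no earlier than $P_1$. If it transmits, those of the cluster of mass $b$ exit no earlier than $P_0$. Either way, markers of total measure at least $\sqrt n$ lose at least $\sqrt n$ time before $H$, compared with the relaxed system.

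After a critical arrival, the two relaxed clusters remain neighbors and never share a node again. A marker is therefore counted at most twice: once in a front cluster and once in a rear cluster. By (1), $\int_0^H(\Delta-\Delta^*)\,dt$ is at least $n/2$ times the number of critical arrivals. Hence $\Delta_n^{\rm f}-2n\ge c_\eta n^{-1-2\eta}$, with a new constant. Since $\eta$ is arbitrary, both bounds follow. ∎

### A. An Example

Suppose node $j$ holds packet A, packet B waits at its input, and energy arrives at time 1.

First let its next arrivals be at times 4 and 5, and those of node $j+1$ at 2, 3, 6 and 7. Transmitting at time 1 gets A through node $j+1$ at time 3. Packet B detours through times 4 and 5 and gets through at time 7, just as in the relaxed system.

Now let node $j$ have its next arrival at time 2, and node $j+1$ at 3 and 4. Sensing at time 1 gets B through at time 4, and A could not have done better.

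Each future admits a harmless choice, but the two choices differ. The next section prices this uncertainty.

## IV. Discarding Rules Without a Forecast

### A. Discussion

Fix a causal policy. Let $K_t(s)$ count the stalls of marker $s$ up to time $t$, and put

$$\kappa_H=\frac1H\int_0^H\mathbb E[K_H(s)]\,ds.$$

Arrivals to a marker's node have unit intensity, so

$$M_t(s)=X_t(s)+K_t(s)-\int_s^t\mathbf 1\{X_u(s)<2n\}\,du \tag{3}$$

is a martingale, with $\mathbb E[M_H(s)^2]\le2n+\mathbb E[K_H(s)]$. By (1),

$$2n\big(H-\mathbb E[\Delta(H)]\big)\le\int_0^H\mathbb E[\Delta(t)]\,dt-H\kappa_H\le2nH.$$

Since $\Delta(H)^2\le2\int_0^H\Delta\,dt$, a finite average AoI implies $\mathbb E[\Delta(H)]=o(H)$. Therefore

$$\bar\Delta=2n+\limsup_{H\to\infty}\kappa_H . \tag{4}$$

**Remark 1.** Suppose the nodes independently run, in steady state, causal rules that look only at their own arrivals, as those of [1] do. A marker crosses a node without a stall only if the next two operations are sensing and transmission. This fails for markers entering during at least one of any two consecutive interarrival intervals $I,I'$. The entry time is independent of that node, so the stall probability is at least $\frac12\mathbb E[\min(I,I')]=\frac14$. By (4), $\bar\Delta\ge9n/4$.

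Sensing in a conflict stalls mass $a$ but ends the encounter. Transmitting stalls mass $b$, and the two clusters may conflict again. To compare the choices, let $\sigma=1+\sqrt2$. For two markers at positions $x<y$, define

$$\chi=(-1)^y\sigma^{x-y},\qquad h=\frac{1-\chi}{\sqrt2}\in[0,1].$$

Set $h=0$ once they merge. When they are at different nodes, a step of the front marker changes $h$ by $\chi$, and a step of the rear marker changes it by $-\chi$. When they share a node, $h=1$. Sensing then changes $h$ to $0$, and transmission changes it to $1-1/\sigma$.

Assign a *credit* to each stall of an unmerged pair as follows.

| | Front marker stalls | Rear marker stalls |
|---|---|---|
| Different nodes | $\chi$ | $-\chi$ |
| Same node | $1$ | $1/\sigma$ |

Under every causal policy, **$h$ plus the accumulated credit is a martingale** until the front marker exits. Indeed, at different nodes this sum jumps by $\chi$ and $-\chi$ at equal rates, and at the same node it does not change.

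Note also that a front stall earns at most $1$ and a rear stall at most $1/\sigma$.

### B. Proposed Rule

The credits suggest the following rule, which we name after the silver ratio $\sigma$.

- *Silver rule:* transmit if $a>(1+\sqrt2)\,b$, and sense otherwise.

The node needs only its own two stamps and the stamp at its input. At node 1, $b$ is the age of the stored packet. The rule thus accepts young packets, as in [1], but with a threshold proportional to the improvement $a$ that they offer.

**Theorem 2.** *As $n\to\infty$,*

$$\Delta_n^{\rm c}=2n+(c_*+o(1))\ln n,\qquad c_*=\frac{3\sqrt3}{4\pi(3-\sqrt2)}.$$

*The average AoI of the silver rule has the same expansion.*

### C. Proof of Theorem 2

We compare the stalled mass with the credits of many pairs, spread over all scales.

**Probes.** Fix $\epsilon\in(0,1/2)$. Put $p=(1-\epsilon)/\sqrt2$ and $q=p/\sigma$, so that $p+\epsilon+q=1$. The *probe* $(s,\ell)$ consists of the markers

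$$s_1=s,\quad s_2=s+p\ell,\quad s_3=s+(p+\epsilon)\ell,\quad s_4=s+\ell .$$

Its *pair* is $(s_2,s_3)$. Let $\tau_{ik}$ be the merge time of $s_i$ and $s_k$, and let $\tau=\max(\tau_{12},\tau_{34})$. We weight probes by the measure

$$d\mu=\frac{p}{\epsilon\ell}\,ds\,d\ell.$$

The probes with $\ell\le u$ that contain a given point in $[s_2,s_3)$ have measure $pu$.

Fix a large integer $N$. The probe's *grid* consists of $s_2$, $s_3$ and the markers $s+i\ell/N$ with $|i|\le N^2$. Take $H\ge n^2$. Call the probe *regular* if

$$\ln^4n\le\ell\le\frac{\sqrt n}{\ln n},\qquad n\le s\le H-n,$$

and every grid marker has $\mathbb E[K_H]\le\ln^2n$.

If $\kappa_H=O(\ln n)$, Markov's inequality shows that, at each such scale $\ell$, only a fraction $O(1/\ln n)$ of $s\in[0,H]$ is irregular. Regular probes then have total measure

$$(1+o(1))\,\frac{p}{2\epsilon}H\ln n. \tag{5}$$

Put $t_0=s+N\ell$ and $G=\ln^2n$. Let $\rho$ be the first time $t\ge t_0$ at which one of the following holds:

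1. $t=s+n$, or $s_2$ has exited;
2. three grid markers occupy distinct positions with spread at most $2G$;
3. $s_2$ has merged with $s-N\ell$, or $s_3$ has merged with $s+N\ell$.

Let $\mathcal A=\{t_0<\tau<\min(\rho,\tau_{23})\}$. On $\mathcal A$, let $\Gamma$ be the pair's total credit from arrivals in $(\tau,\rho]$ that find its gap at most $G$. Off $\mathcal A$, set $\Gamma=0$.

**Lemma 3.** *Let $\psi=(\Theta(p+\epsilon)-\Theta(p))/\sqrt2$. There are numbers $\omega_N\to0$ such that, as $n\to\infty$, uniformly over causal policies and regular probes,*

$$\Pr(\tau\le t_0)=o(1),\quad \Pr(\rho\le\tau_{23})\le\omega_N+o(1),\quad |\mathbb E[\Gamma]-\psi|\le2\omega_N+o(1).$$

**Proof:** By (3), grid marker $s+\xi\ell$ is at position $(N-\xi)\ell+o_P(\ell)$ at time $t_0$. This gives the first claim.

Every arrival while two unmerged markers share a node stalls one of them. Their expected time at a common node is thus at most $2\ln^2n=o(\ell)$. Also $\ell^2=o(n)$. So Lemma 1 applies to every pair and triple of grid markers.

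Condition 1 precedes $\tau_{23}$ with probability $o(1)$. So does condition 2, because the limiting motion avoids the apex. For condition 3, compare each merge time with $t_0+N\ell^2$. If $T$ is the hitting time of zero by $1+\sqrt2B_t$, with $B$ a standard Brownian motion, we may take

$$\omega_N=\Pr(\epsilon^2T>N)+2\Pr\big((N-1)^2T\le N\big).$$

The event $\tau_{23}\le\tau$ is the union of $\{\tau_{24}\le\tau_{12}\}$ and $\{\tau_{13}\le\tau_{34}\}$. Their intersection forces $\tau_{12}=\tau_{24}$, which has probability $o(1)$. Applying (W1) to $(s_1,s_2,s_4)$ and $(s_1,s_3,s_4)$ gives

$$\Pr(\tau<\tau_{23})=\Theta(p+\epsilon)-\Theta(p)+o(1).$$

On $\mathcal A$, condition 2 fails just before $\tau$, when two probe markers are adjacent. The pair's gap at $\tau$ therefore exceeds $G$, and $h_\tau=1/\sqrt2+o(1)$. Moreover, $h_\rho=0$ unless $\rho<\tau_{23}$.

By optional stopping, the expected credit in $(\tau,\rho]$ on $\mathcal A$ is $\mathbb E[\mathbf 1_{\mathcal A}(h_\tau-h_\rho)]$. The credits omitted from $\Gamma$ have expected absolute sum at most $2n\sigma^{-G}=o(1)$. The last claim follows. ∎

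**Lower bound.** Since $c_*<1$, we may assume $\kappa_H\le\ln n$ for all large $H$. Put $\theta=\max(p^{-2},1+1/q)/N$. We claim that an arrival which stalls a cluster $J$ of mass $v$ contributes at most $(1+\theta)v$ to $\int\Gamma\,d\mu$, taken over regular probes.

Contributing probes are of two kinds.

- Those with $s_1,s_2\in J$ have $\ell\le v/p$. They have measure at most $v$ and earn at most $1$ each.
- Those with $s_3,s_4\in J$ have $\ell\le v/q$. They have measure at most $\sigma v$ and earn at most $1/\sigma$ each.

Each kind contributes at most $v$, and its probes with $\ell\le\theta v$ contribute at most $\theta v$. It remains to show that both kinds cannot contain a probe of scale above $\theta v$.

Suppose $(s,\ell)$ and $(s',\ell')$ are such probes, of the first and second kind respectively. The interval $[s_1',s_2']$ lies in one cluster, strictly ahead of $J$ by at most $G$ positions. Its length satisfies

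$$p\ell'>p\theta v\ge p^2\theta\ell\ge\ell/N.$$

It lies in $[s-N\ell,s]$, because $v+\ell'\le(1+1/q)v<N\ell$. It therefore contains a grid marker of $(s,\ell)$. Together with $s_2$ and $s_3$, this marker satisfies condition 2 before $\rho$, a contradiction.

The stalled masses up to time $H$ sum to $\int_0^HK_H(s)\,ds$. The claim, (5) and Lemma 3 give

$$\kappa_H\ge\frac{p}{2\epsilon(1+\theta)}\big(\psi-2\omega_N-o(1)\big)\ln n. \tag{6}$$

**Upper bound.** Now use the silver rule. It stalls markers only in conflicts. The stalled mass is $\min(a,\sigma b)$ times the same-node credit, which is $1$ for sensing and $1/\sigma$ for transmission.

In a conflict, the probes with $s_1,s_2$ in the front cluster and $s_3,s_4$ in the rear cluster have measure at least

$$p\min\Big(\frac a{p+\epsilon},\frac b{q+\epsilon}\Big)\ge\frac q{q+\epsilon}\min(a,\sigma b).$$

Let $\Lambda$ be a probe's total same-node credit in $(\tau,H]$. Integrating over probes contained in $(0,H]$,

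$$H\kappa_H\le(1+\epsilon/q)\int\mathbb E[\Lambda]\,d\mu. \tag{7}$$

From any stopping time onward, a given pair has at most $10$ expected conflicts with each other. To see this, note that it has at most one at node 1, and that sensing in a conflict merges it. After a transmission at node $j$ with $2\le j<n$, the next two arrivals among nodes $j-1,j,j+1$ both occur at $j$ with probability $1/9$. The rule then senses and transmits, which merges the pair. A conflict at node $n$ is always the last.

Thus $\mathbb E[\Lambda]$ is at most $10$ times the probability that the pair conflicts by time $H$. Such a conflict requires an arrival at node 1 during $[s_2,s_3]$. By (3), it also requires

$$\epsilon\ell\le1+K_H(s_2)+\sup_{t\le H}|M_t(s_2)|+\sup_{t\le H}|M_t(s_3)|.$$

Doob's and Markov's inequalities now give

$$\frac1H\int\mathbb E[\Lambda]\,ds\le C_\epsilon\min\Big(\ell,\ 1,\ \frac{\sqrt n+\kappa_H}{\ell}\Big). \tag{8}$$

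Substituting in (7) yields $\kappa_H\le C'_\epsilon\big(1+\ln(\sqrt n+\kappa_H)\big)$. As $\kappa_H$ is finite, $\kappa_H=O(\ln n)$ uniformly in $H$. So (5) applies. By (8) and $\mathbb E[\Lambda]\le10$, irregular probes contribute only $O(H\ln\ln n)$ to (7).

For a regular probe and $N>\sigma/q$, we claim that every credit in $\Gamma$ is a same-node credit. Suppose instead that one marker of the pair stalls while the other is at a different node, within distance $G$.

The stalled cluster has mass at least $q\ell$. By condition 3, it lies strictly between $s-N\ell$ and $s+N\ell$. The silver rule stalls a cluster only for a neighbor with at least $1/\sigma$ times its mass. That neighbor has mass above $\ell/N$, so it contains a grid marker. Condition 2 then holds before $\rho$, a contradiction.

Consequently, $\Lambda$ exceeds $\Gamma$ only through conflicts after $\rho$, or when $\tau\le t_0$. Lemma 3 and the bound of $10$ conflicts give

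$$\mathbb E[\Lambda]\le\mathbb E[\Gamma]+10\Pr(\rho<\tau_{23})+10\Pr(\tau\le t_0)\le\psi+12\omega_N+o(1).$$

Hence

$$\kappa_H\le(1+\epsilon/q)\frac p{2\epsilon}\big(\psi+12\omega_N+o(1)\big)\ln n. \tag{9}$$

In (6) and (9), let $H\to\infty$, then $n\to\infty$, then $N\to\infty$, and finally $\epsilon\to0$. Both coefficients of $\ln n$ tend to

$$\lim_{\epsilon\to0}\frac{p\psi}{2\epsilon}=\frac14\,\Theta'\Big(\frac1{\sqrt2}\Big)=\frac{3\sqrt3}{4\pi(3-\sqrt2)}.$$

Identity (4) completes the proof. ∎

## V. Conclusions

We studied a chain of sense-or-transmit nodes with independent, equal-rate Poisson recharges and instantaneous operations. With a perfect forecast, the restriction to one operation per recharge adds only $n^{-1+o(1)}$ mean recharge times to the average AoI. Without a forecast it adds $(c_*+o(1))\ln n$, and a local threshold at the ratio $1+\sqrt2$ attains this constant. We have not treated positive operation times or forecasts of limited horizon. The best constant for nodes that cannot see their input stamp also remains open.
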